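\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the large deviation bounds for the primal-dual method with probability-proportional-to-size quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pasechnyuk, Dvurechensky, Uribe and Gasnikov gave large deviation bounds for an accelerated primal-dual method with sampled and quantized gradients. We give a short self-contained proof of their main theorem. It uses one potential and one exponential moment inequality, and it needs no preliminary bound on the iterates. The resulting estimates have no logarithmic factor in the number of iterations. The printed statement needs two corrections: two hypotheses used in its proof must be stated, and one constant in the feasibility bound must be $2$ instead of $1/2$. We show that both corrections are necessary and that the constant $2$ is optimal.
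\end{abstract}

\end{frontmatter}

\section{Introduction}
A convex problem with affine constraints can be solved by running an accelerated gradient method on its dual and averaging the primal points met along the way. In distributed computations the dual gradients are often estimated from samples and then compressed. Pasechnyuk et al.~\cite{pps} compress them by Probability-Proportional-to-Size (PPS) quantization. Their main result \cite[Theorem~2]{pps} bounds the objective residual and the constraint violation of a single run with high probability. The difficulty is that the dual space is unbounded. The noise is multiplied by the distance from the iterate to the solution, and this distance depends on the earlier noise. In this paper, we prove the theorem without estimating that distance separately.

\textbf{Contributions.} The proof has three steps.
\begin{enumerate}
\item We measure a random vector by a number, its \emph{spread}, which adds along martingale sums by a one-line computation. This covers mini-batching, quantization and the accumulated errors at once (Lemmas~\ref{lm:spread} and~\ref{lm:pps}).
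\item We follow a potential built from the duality gap and the squared residual. The coefficient of the noise in its increment is bounded by the potential itself (Lemma~\ref{lm:pot}).
\item The inequality that defines the spread telescopes along any such process (Lemma~\ref{lm:dev}).
\end{enumerate}
Besides elementary convex analysis, we use only the inequalities of Jensen, H\"older and Markov. The outcome, Theorem~\ref{th:pd}, holds for all coefficients admitted in \cite{pps}. It removes the factor $J(T)=O(poly(\log T))$ and the denominators $\beta_t-L$ that appear there. The unconstrained result \cite[Theorem~1]{pps} is obtained on the way.

Theorem~2 of \cite{pps} does not hold exactly as printed, and we prove it with two corrections. First, its objective bound needs $f$ to be Lipschitz and the restored primal points to have light tails. The proof in \cite{pps} uses both properties through a lemma taken from \cite{gorbunov}, where they are hypotheses. With them, we obtain the objective bound with the printed constants. Second, in the feasibility bound the term $\beta_TR^2/(2A_T)$ must be $2\beta_TR^2/A_T$. All other printed constants stand. Corollary~\ref{cor:printed} makes the comparison precise, and the appendix shows that neither correction can be avoided.

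\textbf{Related works.}
\textit{Primal-dual methods.} The algorithm is Devolder's stochastic fast gradient method \cite{devolder}, in the primal-dual form of \cite{krawtschenko}. The analysis in \cite{pps} combines the results listed in Table~\ref{tab:cmp}. Its hardest part is a bound on the radius of the trajectory, by a technique from \cite{dvinskikh19,gorbunov}. There one first derives an exponentially large bound, then applies a martingale inequality with random variance \cite{jin} at every iteration, and finally solves a recurrence. Sums of vector errors need a further theorem \cite{juditsky}. We use none of these. Tracking a duality gap along an accelerated method is a classical idea \cite{nesterov,diakonikolas}.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Step & Source used in \cite{pps} & This work\\
\hline
Mini-batch error & \cite[Lemma 3.1.3]{thesis} & Lemma~\ref{lm:spread}\\
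Sums of vector errors & \cite[Theorem 3.1.4]{thesis}, \cite[Theorem G.4]{gorbunov} & Lemma~\ref{lm:spread}\\
Deterministic estimate & \cite[Lemma 2]{devolder}, \cite[Theorem 3.1.4]{thesis} & Lemma~\ref{lm:pot}\\
Scalar noise terms & \cite[Theorem 10]{devolder} & Lemma~\ref{lm:dev}\\
Radius of the trajectory & \cite[Lemma G.3, Theorem G.4]{gorbunov} & not needed\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:cmp}
\end{table}

\textit{Large deviations.} The closest argument to ours is due to Ene and Nguyen \cite{ene} and Liu et al.~\cite{liu}, building on \cite{harvey}. They analyse accelerated mirror descent on unbounded domains by absorbing the variance of the noise into a decreasing sequence of weights. Lemma~\ref{lm:dev} is a version of their idea. Their results concern the function value and take the light tails of the oracle as given, so quantization and primal recovery would need separate arguments. In our form the weights are explicit, no condition ties them to the step sizes, and the same inequality does that remaining work. Exponential moments of a shifted norm go back at least to Pinelis \cite{pinelis}. Altschuler and Talwar \cite{altschuler} also split an iteration into a noiseless step followed by noise.

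\textbf{Limitations.} As in \cite{pps}, the norm and the prox-function are Euclidean, and our proof relies on this. We treat the general affine-constrained problem and do not revisit the network estimates of \cite[Section~5]{pps}.

\textbf{Notations.} We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, and $\|A\|_2$ for the spectral norm. The vectors $\boldsymbol e_k$ form the standard basis, $\Delta_m$ is the probability simplex, and $[v]_+$ is the componentwise positive part of $v$. A property holds \emph{given} a $\sigma$-field if the conditional distribution has it almost surely.

\section{PPS quantization}\label{sec:pps}
We say that a random vector $X\in\R^m$ has \emph{spread} $v\ge0$ if
\begin{equation}\label{eq:spread}
\E\exp\frac{\|a+X\|^2}{\rho+v}\le\exp\frac{\|a\|^2+v}{\rho}\qquad\text{for all }a\in\R^m,\ \rho>0 .
\end{equation}
Then $X$ also has every larger spread, and $cX$ has spread $c^2v$. For $v>0$, the choice $a=0$, $\rho=v$ and Markov's inequality give
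\begin{equation}\label{eq:tail}
\E\exp\frac{\|X\|^2}{2v}\le\e,\qquad P\big(\|X\|^2>2v(1+\ell)\big)\le\e^{-\ell}\quad(\ell>0).
\end{equation}

\begin{lemma}\label{lm:spread}
\textup{(a)} If $X$ is $\F$-measurable with spread $v$, and $X'$ has spread $v'$ given $\F$, then $X+X'$ has spread $v+v'$.

\textup{(b)} If $\E X=0$ and $\E\exp(\|X\|^2/s^2)\le\e$, then $X$ has spread $4s^2$.
\end{lemma}
\begin{proof}
(a) Apply \eqref{eq:spread} first to $X'$ and then to $X$:
\[
\E\exp\frac{\|a+X+X'\|^2}{\rho+v+v'}\le\E\exp\frac{\|a+X\|^2+v'}{\rho+v}\le\exp\frac{\|a\|^2+v+v'}{\rho}.
\]

(b) By scaling, let $s=1$. We recall the usual proof (cf.~\cite{lan}) that $\E\e^{u^\top X}\le\e^{\|u\|^2}$. For $\|u\|\le1$, use $\e^y\le y+\e^{y^2}$ and Jensen's inequality. For $\|u\|>1$, use $u^\top X\le(\|u\|^2+\|X\|^2)/2$ and $\E\e^{\|X\|^2/2}\le\e^{1/2}$. Now put $\theta=1/(\rho+4)$. H\"older's inequality with exponents $1/(1-\theta)$ and $1/\theta$ gives
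\[
\E\e^{\theta\|a+X\|^2}=\e^{\theta\|a\|^2}\,\E\big[\e^{2\theta a^\top X}\e^{\theta\|X\|^2}\big]\le\exp\Big(\Big(\theta+\frac{4\theta^2}{1-\theta}\Big)\|a\|^2+\theta\Big).
\]
The coefficient of $\|a\|^2$ is at most $\theta/(1-4\theta)=1/\rho$, and $\theta\le4/\rho$.
\end{proof}

Let $\varphi:\R^m\to\R$ be differentiable and let $\sigma,B>0$. Suppose that, at each point $\lambda$ where it is called, an oracle $g(\lambda,\xi)$ satisfies
\begin{enumerate}
\item $\E_\xi\,g(\lambda,\xi)=\nabla\varphi(\lambda)$,
\item $\E_\xi\exp(\|g(\lambda,\xi)-\nabla\varphi(\lambda)\|^2/\sigma^2)\le\e$,
\item $\|g(\lambda,\xi)\|_1\le B$.
\end{enumerate}
The PPS oracle of \cite{pps} first averages $r$ independent calls, $\tilde g=\frac1r\sum_{j=1}^rg(\lambda,\xi_j)$. Write $[\pm\tilde g]_+=s_\pm P_\pm$ with $s_\pm\ge0$ and $P_\pm\in\Delta_m$. The oracle draws independent indices $k_1,\dots,k_M$ from $P_+$ and $l_1,\dots,l_M$ from $P_-$, and returns
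\[
G=\frac1M\sum_{i=1}^M(s_+\boldsymbol e_{k_i}-s_-\boldsymbol e_{l_i}).
\]
We keep the noise level used in \cite{pps},
\[
\sigma_{r,M}^2=50\Big(\frac{2(1-1/m)B^2}{\e M}+\frac{\sigma^2}{r}\Big).
\]

\begin{lemma}\label{lm:pps}
Both $G-\nabla\varphi(\lambda)$ and $G-\tilde g$ have spread $\sigma_{r,M}^2/2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lm:spread}, $\tilde g-\nabla\varphi(\lambda)$ has spread $4\sigma^2/r$. If $m=1$, then $G=\tilde g$ and we are done. Let $m\ge2$. Given $\tilde g$, the vector $G-\tilde g$ is the average of the $M$ independent centred vectors $s_+(\boldsymbol e_{k_i}-P_+)-s_-(\boldsymbol e_{l_i}-P_-)$. Their norms are at most $\sqrt2B$, because $\Delta_m$ has diameter $\sqrt2$ and $s_++s_-\le B$. So $G-\tilde g$ has spread $8B^2/M$ given $\tilde g$, and hence also unconditionally. The two spreads add up to
\[
\frac{8B^2}{M}+\frac{4\sigma^2}{r}\le\frac{25B^2}{\e M}+\frac{25\sigma^2}{r}\le\frac{\sigma_{r,M}^2}{2}.\qedhere
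\]
\end{proof}

By \eqref{eq:tail}, this contains \cite[Lemma~1]{pps}.

\section{Affine constraints}\label{sec:aff}
Let $f:\R^n\to\R\cup\{+\infty\}$ be closed and convex with a differentiable conjugate $f^*$, let $0\ne A\in\R^{m\times n}$ and $b\in\R^m$. Let $x_*$ minimise $f$ subject to $Ax=b$. The dual function is
\begin{equation}\label{eq:dual}
\varphi(\lambda)=\max_x\big\{\lambda^\top(b-Ax)-f(x)\big\}\ge-f(x_*).
\end{equation}
With $x(\mu)=\nabla f^*(\mu)$, the maximum is attained at $x(-A^\top\lambda)$, and $\nabla\varphi(\lambda)=b-Ax(-A^\top\lambda)$. We assume that $\nabla\varphi$ is $L$-Lipschitz and that $\varphi$ has a minimiser $\lambda_*$ with $\|\lambda_*\|\le R$, where $L,R>0$.

The method has access to an unbiased estimate $x(\mu,\xi)$ of $x(\mu)$. In \cite{pps} it is $\nabla F^*(\mu,\xi)$, where the functions $F(\cdot,\xi)$ are convex and $\E_\xi F^*(\cdot,\xi)=f^*$. The dual oracle is $g(\lambda,\xi)=b-Ax(-A^\top\lambda,\xi)$, and conditions 1--3 are assumed for it throughout.\footnote{In \cite{pps}, $f$ is finite everywhere. Then \eqref{eq:dual} forces $\nabla\varphi$ to be unbounded, so condition 3 cannot hold at every $\lambda$. One must either allow $f=+\infty$, as the barycentre application in \cite{pps} does, or impose condition 3 only at the query points. Our setting covers both readings.}

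Two more conditions are used only to bound the objective at the averaged sample:
\begin{enumerate}
\item[4.] $\E_\xi\exp(\|A\|_2^2\,\|x(\mu,\xi)-x(\mu)\|^2/\sigma^2)\le\e$,
\item[5.] $f$ is $L_f$-Lipschitz on a set containing the points $x_T$ and $\hat x_T$ defined below.
\end{enumerate}
They correspond to hypotheses of \cite[Section~5.1]{gorbunov}. The appendix of \cite{pps} uses their consequences, with $L_f=L$, when it passes from $\hat x_T$ to $x_T$.

\section{Theoretical guarantees}
Fix numbers $\alpha_t>0$ and $0<\beta_0\le\beta_1\le\dots\le\beta_T$. Put $A_t=\sum_{i=0}^t\alpha_i$, $A_{-1}=0$ and $\beta_{-1}=\beta_0$, and assume that
\begin{equation}\label{eq:step}
h_t:=\frac{\alpha_t^2}{A_t\beta_{t-1}}\le\frac1L,\qquad t=0,\dots,T.
\end{equation}
Algorithm~\ref{alg} is \cite[Algorithm~2]{pps} with the auxiliary point $\hat\mu_t$ eliminated and the initialisation written as step $0$.

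\medskip
\begin{algorithm}[H]
\caption{Primal-dual method}\label{alg}
$\lambda_{-1}=z_{-1}=0$\;
\For{$t=0,\dots,T$}{
$\mu_t=(A_{t-1}\lambda_{t-1}+\alpha_tz_{t-1})/A_t$\;
$\tilde p_t=\frac1{r_t}\sum_{j=1}^{r_t}x(-A^\top\mu_t,\xi_{t,j})$ with fresh samples $\xi_{t,j}$\;
$G_t=$ PPS quantization of $\tilde g_t=b-A\tilde p_t$ with $M_t$ pairs of indices\;
$\lambda_t=\mu_t-h_tG_t$\;
$z_t=-\frac1{\beta_t}\sum_{i=0}^t\alpha_iG_i$\;
}
\KwOut{$\lambda_T$ and $x_T=\frac1{A_T}\sum_{t=0}^T\alpha_t\tilde p_t$}
\end{algorithm}
\medskip

For the analysis, put $\sigma_t=\sigma_{r_t,M_t}$ and
\begin{gather*}
p_t=x(-A^\top\mu_t),\qquad g_t=\nabla\varphi(\mu_t)=b-Ap_t,\qquad\eta_t=G_t-g_t,\\
\hat x_T=\frac1{A_T}\sum_{t=0}^T\alpha_tp_t,\qquad S=\sqrt{\sum_{t=0}^T\alpha_t^2\sigma_t^2},\qquad Q=\sum_{t=0}^T\frac{\alpha_t^2\sigma_t^2}{\beta_{t-1}}.
\end{gather*}

\subsection{Primal optimisation}
We first view the algorithm as a method for minimising $\varphi$. This includes every smooth convex function with a minimiser, by taking $f=\varphi^*$, $A=-I$ and $b=0$. Our potential is
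\begin{equation}\label{eq:Y}
Y_t=A_t\varphi(\lambda_t)+\sum_{i=0}^t\alpha_i\big(f(p_i)+\lambda_*^\top\eta_i\big)+\frac{\beta_t}2\|z_t\|^2,\qquad Y_{-1}=0 .
\end{equation}

\begin{lemma}\label{lm:pot}
Let $w_t=z_{t-1}-\alpha_tg_t/\beta_{t-1}$. Whatever vectors $G_0,\dots,G_t$ are used in Algorithm~\ref{alg},
\begin{gather}
A_t\big(\varphi(\lambda_t)-\varphi(\lambda_*)\big)+\frac{\beta_t}2\|z_t-\lambda_*\|^2\le Y_t+\frac{\beta_tR^2}2,\label{eq:low}\\
Y_t\le Y_{t-1}+\alpha_t(\lambda_*-w_t)^\top\eta_t+\frac{\alpha_t^2}{\beta_{t-1}}\|\eta_t\|^2,\label{eq:inc}\\
\frac{\beta_{t-1}}2\|w_t-\lambda_*\|^2\le Y_{t-1}+\frac{\beta_{t-1}R^2}2.\label{eq:self}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $f(p_i)\ge\lambda_*^\top g_i-\varphi(\lambda_*)$. So the sum in \eqref{eq:Y} is at least $-\beta_t\lambda_*^\top z_t-A_t\varphi(\lambda_*)$. Completing the square gives \eqref{eq:low}.

Write $\alpha=\alpha_t$ and $\beta=\beta_{t-1}$. By smoothness and \eqref{eq:step}, $\varphi(\lambda_t)\le\varphi(\mu_t)-h_tg_t^\top G_t+\frac{h_t}2\|G_t\|^2$, that is,
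\[
A_t\varphi(\lambda_t)\le A_t\varphi(\mu_t)+\frac{\alpha^2}{2\beta}\big(\|\eta_t\|^2-\|g_t\|^2\big).
\]
Next, $\varphi(\mu_t)+f(p_t)=g_t^\top\mu_t$ by \eqref{eq:dual}, and $\varphi(\mu_t)\le\varphi(\lambda_{t-1})+g_t^\top(\mu_t-\lambda_{t-1})$ by convexity. With weights $\alpha$ and $A_{t-1}$, these sum to
\[
A_t\varphi(\mu_t)+\alpha f(p_t)\le A_{t-1}\varphi(\lambda_{t-1})+\alpha g_t^\top z_{t-1}.
\]
Finally, $\beta_tz_t=\beta w_t-\alpha\eta_t$ and $\beta_t\ge\beta$, so
\[
\frac{\beta_t}2\|z_t\|^2\le\frac\beta2\|z_{t-1}\|^2-\alpha g_t^\top z_{t-1}-\alpha w_t^\top\eta_t+\frac{\alpha^2}{2\beta}\big(\|\eta_t\|^2+\|g_t\|^2\big).
\]
Adding the three displays gives \eqref{eq:inc}.

For \eqref{eq:self}, redo step $t$ with $G_t=g_t$ and with $\beta_t$ replaced by $\beta_{t-1}$. This does not change $Y_{t-1}$, $w_t$ or $h_t$. Now $z_t=w_t$, and $Y_t\le Y_{t-1}$ by \eqref{eq:inc}. Hence \eqref{eq:low} gives \eqref{eq:self}.
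\end{proof}

The next lemma turns \eqref{eq:inc} and \eqref{eq:self} into a tail bound.

\begin{lemma}\label{lm:dev}
Let random numbers $Y_t$ and random vectors $X_t$ be adapted to a filtration $(\F_t)$, with $Y_{-1}=0$. For $t=0,\dots,T$, let $a_t$ be $\F_{t-1}$-measurable, let $X_t$ have spread $v_t$ given $\F_{t-1}$, and let
\[
Y_t\le Y_{t-1}+2a_t^\top X_t+\|X_t\|^2,\qquad\|a_t\|^2\le Y_{t-1}+d_t,
\]
where $v_t,d_t>0$ are constants. Put $V=\sum_tv_t$ and $D=\sum_tv_td_t$. Then
\[
P\big(Y_T>2(1+\ell)V+4\sqrt{\ell D}\big)\le\e^{-\ell}\qquad\text{for all }\ell>0.
\]
\end{lemma}
\begin{proof}
Let $\rho=V+\sqrt{D/\ell}$ and $\rho_t=\rho+\sum_{i=0}^tv_i$, so that $\rho=\rho_{-1}\le\rho_t\le2\rho$. We have
\[
Y_t+d_t\le\|a_t+X_t\|^2+\big(Y_{t-1}+d_t-\|a_t\|^2\big),
\]
and the bracket is non-negative and $\F_{t-1}$-measurable. Therefore \eqref{eq:spread} gives
\[
\E\Big[\exp\frac{Y_t+d_t}{\rho_t}\Bigm|\F_{t-1}\Big]\le\exp\frac{Y_{t-1}+d_t+v_t}{\rho_{t-1}}.
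\]
Since $1/\rho_{t-1}-1/\rho_t\le v_t/\rho^2$, iteration yields $\E\exp(Y_T/\rho_T)\le\exp(V/\rho+D/\rho^2)$. By Markov's inequality, with probability at least $1-\e^{-\ell}$,
\[
Y_T\le2\rho\Big(\ell+\frac V\rho+\frac D{\rho^2}\Big)\le2(1+\ell)V+4\sqrt{\ell D}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:p}
For $\ell>0$, with probability at least $1-\e^{-\ell}$,
\[
A_T\big(\varphi(\lambda_T)-\varphi(\lambda_*)\big)-\frac{\beta_TR^2}2\le Y_T\le2\sqrt\ell\,RS+(1+\ell)Q .
\]
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:low}. Let $\F_t$ be generated by the draws of steps $0,\dots,t$. By Lemmas~\ref{lm:pps} and~\ref{lm:pot}, we may apply Lemma~\ref{lm:dev} with
\[
X_t=\frac{\alpha_t\eta_t}{\sqrt{\beta_{t-1}}},\quad a_t=\frac{\sqrt{\beta_{t-1}}}2(\lambda_*-w_t),\quad v_t=\frac{\alpha_t^2\sigma_t^2}{2\beta_{t-1}},\quad d_t=\frac{\beta_{t-1}R^2}2 .
\]
Here $V=Q/2$ and $D=R^2S^2/4$.
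\end{proof}

\subsection{Primal-dual optimisation}
Both primal errors can now be read off from $Y_T$.

\begin{theorem}\label{th:pd}
Let $\delta\in(0,1)$, $C=1+\ln\frac5\delta$ and $\mathcal E=(3\sqrt C\,RS+CQ)/A_T$. With probability greater than $1-\delta$, Algorithm~\ref{alg} gives
\begin{equation}\label{eq:main1}
f(\hat x_T)-f(x_*)\le\mathcal E,\qquad R\,\|Ax_T-b\|<\frac{2\beta_TR^2}{A_T}+\mathcal E,
\end{equation}
and, if conditions 4 and 5 hold, also
\begin{equation}\label{eq:main2}
f(x_T)-f(x_*)\le\mathcal E+\frac{\sqrt C\,L_fS}{\|A\|_2A_T}.
\end{equation}
\end{theorem}
\begin{proof}
Consider
\[
N_1=\sum_{t=0}^T\alpha_t\eta_t,\quad N_2=\sum_{t=0}^T\alpha_t(G_t-\tilde g_t),\quad N_3=\|A\|_2\sum_{t=0}^T\alpha_t(\tilde p_t-p_t).
\]
By Lemmas~\ref{lm:spread} and~\ref{lm:pps}, $N_1$ and $N_2$ have spread $S^2/2$. Under condition 4 so does $N_3$, since $\|A\|_2(\tilde p_t-p_t)$ then has spread $4\sigma^2/r_t\le\sigma_t^2/2$ given $\F_{t-1}$. (Without condition 4, omit $N_3$.) Apply \eqref{eq:tail} and Theorem~\ref{th:p} with $\ell=\ln\frac5\delta$. With probability at least $1-4\delta/5$,
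\[
\|N_i\|\le\sqrt C\,S\quad\text{and}\quad Y_T+R\|N_i\|<A_T\mathcal E\qquad\text{for each }i.
\]
We work on this event. By \eqref{eq:dual}, convexity of $f$ and \eqref{eq:Y},
\[
A_T\big(f(\hat x_T)-f(x_*)\big)\le\sum_{t=0}^T\alpha_tf(p_t)+A_T\varphi(\lambda_T)\le Y_T-\lambda_*^\top N_1\le A_T\mathcal E .
\]
As $x_T-\hat x_T=N_3/(\|A\|_2A_T)$, condition 5 then gives \eqref{eq:main2}. Finally,
\[
A_T(Ax_T-b)=-\sum_{t=0}^T\alpha_t\tilde g_t=\beta_Tz_T+N_2,
\]
and \eqref{eq:low} gives
\[
\beta_TR\|z_T\|\le\beta_TR^2+\frac{\beta_T}2\big(R^2+\|z_T-\lambda_*\|^2\big)\le2\beta_TR^2+Y_T .
\]
So $A_TR\|Ax_T-b\|\le2\beta_TR^2+Y_T+R\|N_2\|<2\beta_TR^2+A_T\mathcal E$.
\end{proof}

It remains to compare this with the printed statement. The coefficients in \cite{pps} satisfy
\begin{equation}\label{eq:coef}
\alpha_0\le1,\qquad L<\beta_t\le\beta_{t+1},\qquad\alpha_t^2\beta_t\le\beta_{t-1}A_t .
\end{equation}
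Theorem~2 there asserts that each of $f(x_T)-f(x_*)\le\varepsilon_0$ and $R\|Ax_T-b\|<\varepsilon_0$ has probability greater than $1-\delta$, where
\[
\varepsilon_0=\frac{\beta_TR^2}{2A_T}+\frac{C_3R+C_4L/\|A\|_2}{A_T}\,S+\frac{C}{A_T}\sum_{t=0}^T\frac{A_t\sigma_t^2}{\beta_t-L}.
\]
With $\ell=\ln\frac5\delta$ and the radius factor $J=J(T)\ge1$, the constants are $C_4=\sqrt2(1+\sqrt{3\ell})$ and
\[
C_3=(2J+\sqrt2-1)\big(\sqrt2+(\sqrt2+1)\sqrt{3\ell}\big)+\sqrt2-2+2JC_4\ge4C_4 .
\]

\begin{cor}[Theorem 2 of \cite{pps}, corrected]\label{cor:printed}
Assume \eqref{eq:coef}. With probability greater than $1-\delta$,
\[
R\|Ax_T-b\|<\varepsilon_0+\frac{3\beta_TR^2}{2A_T}
\]
and, if conditions 4 and 5 hold with $L_f=L$, also $f(x_T)-f(x_*)\le\varepsilon_0$.
\end{cor}
\begin{proof}
By \eqref{eq:coef}, $\alpha_t^2/\beta_{t-1}\le A_t/\beta_t$ for all $t\ge0$. This gives both \eqref{eq:step} and $Q\le\sum_tA_t\sigma_t^2/(\beta_t-L)$. Also $\sqrt C\le C_4$ and $3\sqrt C\le C_3$. Apply Theorem~\ref{th:pd}.
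\end{proof}

In the same way, Theorem~\ref{th:p} with $\ell=\ln\frac4\delta$ gives the bound of \cite[Theorem~1]{pps} with its printed constants.

\subsection{Choice of parameters}
The corrected constant does not affect the order of complexity, and the logarithms of $1/\varepsilon$ disappear.

\begin{cor}\label{cor:choice}
Assume conditions 4 and 5, and let $0<\varepsilon\le LR^2$. Put $\bar R=\max\{R,L_f/\|A\|_2\}$ and $c=600\,C\bar R^2/(\varepsilon LR^2)$, and choose
\[
\alpha_t=\tfrac{t+1}2,\quad\beta_t=L,\quad r_t=\lceil c\alpha_t\sigma^2\rceil,\quad M_t=\lceil c\alpha_tB^2\rceil,\quad T=\big\lceil\sqrt{24LR^2/\varepsilon}\,\big\rceil .
\]
Then $f(x_T)-f(x_*)\le\varepsilon$ and $\|Ax_T-b\|\le\varepsilon/R$ with probability greater than $1-\delta$. The run uses $O(T+C\sigma^2\bar R^2/\varepsilon^2)$ oracle calls and $O(T+CB^2\bar R^2/\varepsilon^2)$ indices.
\end{cor}
\begin{proof}
Here $A_t=(t+1)(t+2)/4$, so \eqref{eq:step} holds and $A_T\ge6LR^2/\varepsilon$. Also $\sigma_t^2\le100/(c\alpha_t)$, so $S^2=LQ\le100A_T/c$. Hence each of $LR^2$, $CQ$ and $\sqrt C\bar RS$ is at most $\varepsilon A_T/6$, and Theorem~\ref{th:pd} gives both bounds. The counts follow from $cA_T=O(C\bar R^2/\varepsilon^2)$.
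\end{proof}

\section{Discussion}
The radius of the trajectory drops out of the analysis because a noiseless step does not increase the potential, while the potential bounds the distance to $\lambda_*$. The form of the quantization enters only through Lemma~\ref{lm:pps}. Theorem~\ref{th:pd} therefore holds for any unbiased compression with light-tailed error, once $\sigma_t$ is adjusted. The bounds \eqref{eq:main1} need no regularity of $f$ beyond convexity and the smoothness of the dual. In particular, they apply to entropy-regularized objectives, which need not be Lipschitz near the boundary of the simplex.

\appendix
\section{Technical statements}
The following examples show that the corrections in Corollary~\ref{cor:printed} are necessary. They are not used in the proofs above.

\subsection{For the feasibility bound}
Fix $T\ge1$ and put $R=(T+6)/4$. Take $m=n=1$, $A=1$, $b=0$, and $f(x)=x^2/2+Rx$ on $[-1,1]$, with $f=+\infty$ elsewhere. Then $\varphi'(\lambda)$ is the projection of $\lambda+R$ onto $[-1,1]$, so $L=B=1$ and $\lambda_*=-R$. Use the exact oracle. Quantization is exact in dimension one, and $\sigma$ may be taken arbitrarily small, so all noise terms in $\varepsilon_0$ are negligible.

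The coefficients $\alpha_t=1$ and $\beta_t=2$ satisfy \eqref{eq:coef}. By induction on $t\le T$,
\[
\mu_t=-\frac t4-\frac t{2(t+1)}\ge1-R,\quad G_t=1,\quad z_t=-\frac{t+1}2,\quad\lambda_t=-\frac{t+2}4 .
\]
Hence $x_T=-1$ and
\[
R\|Ax_T-b\|=\frac{2(T+1)}{T+6}\cdot\frac{\beta_TR^2}{A_T}.
\]
The first factor exceeds $1/2$ for every $T\ge1$, so the printed bound fails. The factor tends to $2$, so the constant in \eqref{eq:main1} is optimal. For an example with $f$ finite and continuously differentiable, replace the restriction to $[-1,1]$ by the penalty $K[|x|-1]_+^2$. As $K\to\infty$, the run converges to the one above, and condition 3 holds along it with $B=2$.

\subsection{For the objective bound}
Let $m=n=2$ and $\kappa,\theta\in(0,1]$, and let $\xi=\pm1$ with equal probabilities. Take
\[
A=\operatorname{diag}(1,\kappa),\quad b=0,\quad f(u,y)=\frac{u^2}2+\frac{\kappa^2y^2}{2\theta},\quad F(x,\xi)=f\Big(x-\frac\xi\kappa\boldsymbol e_2\Big).
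\]
At $\lambda=(\lambda',\lambda'')$ we get
\[
x(-A^\top\lambda,\xi)=\Big(-\lambda',\frac{\xi-\theta\lambda''}\kappa\Big),\qquad g(\lambda,\xi)=(\lambda',\theta\lambda''-\xi).
\]
Thus $f(x_*)=0$ and $\|A\|_2=1$, and we may take $L=\sigma=R=1$. Fix $T$, any coefficients satisfying \eqref{eq:coef}, and $r_t=M_t=1$. The first coordinate of every iterate is zero, so quantization is exact. The dual iterates are polynomials in $\theta$ and the signs $\xi_t$, so they stay bounded as $\theta\to0$. For small $\theta$, condition 3 therefore holds along the run with $B=3$. It holds at every $\lambda$ if $f$ is restricted to $|u|\le1$, $|y|\le1/\kappa$, and this does not change the run. Now
\[
f(x_T)=\frac1{2\theta}\Big(\frac1{A_T}\sum_{t=0}^T\alpha_t\xi_t+O(\theta)\Big)^2 .
\]
By the symmetry of $\xi_0$, the event $|\sum_t\alpha_t\xi_t|\ge\alpha_0$ has probability at least $1/2$. On it $f(x_T)\to\infty$ as $\theta\to0$, while $\varepsilon_0$ depends on neither $\theta$ nor $\kappa$. So the printed objective bound fails for $\delta\le1/2$.

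For $\kappa=1$, condition 4 holds. For $\kappa=\theta/2$, condition 5 holds with $L_f=L=1$ on the segment $u=0$, $|y|\le2/\kappa$, for the unrestricted $f$. Hence neither condition can be dropped from Corollary~\ref{cor:printed}.

\end{document}
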